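# Limits of isotonized linear smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth monotone function is often estimated by the continuous isotonic regression of a linear smoother. The maximum smoothed likelihood estimator of a monotone density has this form. We ask which rates of mean integrated squared error this method can reach on Hölder classes of nondecreasing functions on $[0,1]$, with exponents at least one, if the smoother is any affine function of the data chosen in advance. In the Gaussian white noise model, a single smoother can give the minimax rate for all exponents in $[\alpha,\beta]$ if and only if $\beta\le\alpha+1+1/(2\alpha)$. This follows from a lower bound and a matching construction. In density estimation, no nonnegative mass-preserving kernel gives a maximal risk of smaller order than $n^{-4/5}$, and none is rate optimal for two exponents. Signed kernels, however, can match the risk of any estimator to arbitrary precision, uniformly over the nondecreasing densities with a given bound.

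## 1. Introduction

Consider a function $g\in L^2[0,1]$ with primitive $G(t)=\int_0^t g$, and let $\mathcal K\subset L^2[0,1]$ be the cone of nondecreasing functions. The *continuous isotonic regression* $g^*$ is the projection of $g$ on $\mathcal K$. It is the slope of the greatest convex minorant

$$G^*(t)=\min\{\lambda G(u)+(1-\lambda)G(v):\ \lambda u+(1-\lambda)v=t,\ \ u,v,\lambda\in[0,1]\}.\tag{1}$$

For continuous $g$, see Groeneboom and Jongbloed (2010), Lemma 1; the general case follows by approximation. Their Theorem 1 shows that $g^*$ minimizes a whole family of criteria. In particular, the maximum smoothed likelihood estimator (MSLE) of a monotone density is the isotonic regression of the initial estimate $g$, whichever smoother produced it. This raises the question of how much can be gained by choosing the smoother well.

Work on isotonized smoothers includes Mammen (1991), Eggermont and LaRiccia (2000), Van der Vaart and Van der Laan (2003), Groeneboom et al. (2010) and Lopuhaä and Musta (2017). The usual conclusions are that $g^*$ is at least as accurate as $g$, and that the two are asymptotically equivalent if the target is strictly monotone and the bandwidth is not too small. Westling et al. (2020) prove such an equivalence for general initial estimators under an equicontinuity condition. Without smoothing, isotonic regression adapts to the local rate of increase of the target (Cator, 2011), but its squared error remains of order $n^{-2/3}$ where the derivative is positive. We are not aware of lower bounds specific to this method that allow an arbitrary linear smoother.

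We prove such bounds here, together with constructions that attain them. Bounds for linear estimators do not carry over, because the minimum in (1) can choose between several estimates hidden in one rapidly oscillating smoother. In the white noise model this is worth exactly one derivative: with $N$ effective parameters, the squared error due to oversmoothing a function of smoothness $\beta\ge1$ drops from $N^{-2\beta}$ to $N^{-2\beta-2}$, and no further.

Throughout, smoothers may depend on the sample size but are not selected using the data. The oscillating smoothers we construct serve to show what is possible and are not meant for practical use. We do not treat isotonic regression with estimated weights, as used for hazard rates.

Section 2 contains the result for the white noise model and two examples. In Section 3 we turn to the MSLE of a monotone density, where the answer depends on the sign of the kernel.

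## 2. Main result and some examples

Suppose we observe

$$\mathrm dY(t)=f(t)\,\mathrm dt+n^{-1/2}\,\mathrm dW(t),\qquad t\in[0,1],$$

where $W$ is standard Brownian motion. A *linear smoother* is a random function

$$g(t)=k_0(t)+\int k(t,x)\,\mathrm dY(x),$$

with deterministic $k_0\in L^2[0,1]$ and $k\in L^2([0,1]^2)$. We write $\|\cdot\|$ for the $L^2$ norm and $R(\hat f,f)=E_f\|\hat f-f\|^2$.

For $\beta\ge1$, put $l=\lceil\beta\rceil-1$ and

$$[f]_\beta=\sup_{s\ne t}\frac{|f^{(l)}(s)-f^{(l)}(t)|}{|s-t|^{\beta-l}},\qquad \|f\|_{(\beta)}=\max\{[f]_\beta,\|f\|_\infty,\dots,\|f^{(l)}\|_\infty\}.$$

Fix $L\ge2$ and let $\mathcal F_\beta=\{f\in\mathcal K:\|f\|_{(\beta)}\le L\}$. We call $f_0$ an *interior point* of $\mathcal F_\beta$ if $\|f_0\|_{(\beta)}<L$ and $\operatorname{ess\,inf}f_0'>0$. The function $t+\frac12$ is an interior point for every $\beta$. Since $\mathcal F_\beta$ contains a Hölder ball around it, the minimax risk on $\mathcal F_\beta$ has the usual order $n^{-2\beta/(2\beta+1)}$; see Tsybakov (2009).

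**Theorem 1.** *(i) Let $\beta\ge1$ and let $f_0$ be an interior point of $\mathcal F_\beta$. There is a constant $c=c(\beta,L,f_0)>0$ such that, for all $n,N\ge1$ and every linear smoother $g$,*

$$R(g^*,f_0)\le \frac Nn\quad\Longrightarrow\quad \sup_{f\in\mathcal F_\beta}R(g^*,f)\ge cN^{-2\beta-2}.\tag{2}$$

*(ii) Let $r\ge2$ be an integer and $n,N\ge1$. There is a linear smoother $g$ with infinitely differentiable paths such that, for all $\beta\in[1,r]$ and $f\in\mathcal F_\beta$,*

$$R(g^*,f)\le C\left\{\frac Nn+[f]_\beta^{2/(2\beta+1)}n^{-2\beta/(2\beta+1)}+[f]_\beta^2N^{-2\beta-2}\right\},\tag{3}$$

*where $C$ depends only on $r$.*

*(iii) Let $1\le\alpha\le\beta<\infty$. There are linear smoothers $g_n$ such that $g_n^*$ attains the minimax rate on $\mathcal F_s$ for every $s\in[\alpha,\beta]$ if and only if*

$$\beta\le\alpha+1+\frac1{2\alpha}.\tag{4}$$

At $f_0(t)=t+\frac12$, (3) with $\beta=2$ gives $R(g^*,f_0)\le CN/n$. So, up to constants, (2) and the minimax bound are the only restrictions on the maximal risk, given the risk at $f_0$. We illustrate the theorem before giving its proof.

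**Example 1. Keeping the cube root rate.** Take $\alpha=1$. Then (4) reads $\beta\le5/2$. Hence a single smoother, followed by isotonic regression, has risk $O(n^{-2/3})$ on $\mathcal F_1$ and $O(n^{-4/5})$ on $\mathcal F_2$. Conversely, by (2), every isotonized linear smoother with risk $O(n^{-2/3})$ on $\mathcal F_1$ has risk at least of order $n^{-5/6}$ at each interior point of $\mathcal F_1$, however smooth that function is.

**Example 2. Other smooth monotone estimators.** By (1), $G^*(t)$ is concave in $g$, and $G^*(1)=G(1)$. Therefore

$$g\mapsto\int vg^*=v(1)G(1)-\int v'G^*\quad\text{is convex}\tag{5}$$

for smooth $v\in\mathcal K$. By approximation, $\int vg^*$ is convex in $g$ for all $v\in\mathcal K$. The proof of (2) uses only that $f\mapsto E_f\int v\hat f$ is convex for $v\in\mathcal K$.

The bound thus also holds for $Ag^*$, if $A$ is a bounded linear operator whose adjoint maps $\mathcal K$ into itself. This covers smoothing after isotonization with a symmetric kernel that preserves monotonicity. It also holds for $E\{(g+\xi)^*\mid Y\}$, where $\xi$ is an independent random function with a fixed law and $E\|\xi\|<\infty$. An instance is the mean of a projected Gaussian posterior, as in Lin and Dunson (2014), with a fixed prior.

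The proof of Theorem 1 uses two lemmas, both proved in the Appendix. The first says that the concavity behind (5) is the only property that distinguishes isotonized linear smoothers from other monotone estimators.

**Lemma 1.** *For $y\in\mathbb R^d$, let $h(\cdot,y)$ be a bounded nondecreasing function on $[0,1]$, and put $H(t,y)=\int_0^th(s,y)\,\mathrm ds$. The following are equivalent.*

*(a) $H(t,\cdot)$ is concave for every $t$, and $H(1,\cdot)$ is affine.*

*(b) There are functions $g_q(t,y)$, infinitely differentiable in $t$ and affine in $y$, such that $\|g_q^*(\cdot,y)-h(\cdot,y)\|\to0$ for every $y$ as $q\to\infty$.*

*In (b) one can also arrange that $\int_0^1g_q(t,y)\,\mathrm dt=H(1,y)$ and $\inf h(\cdot,y)\le g_q^*(\cdot,y)\le\sup h(\cdot,y)$.*

The second lemma supplies an adaptive estimator whose primitive is concave in the data.

**Lemma 2.** *Let $r,n,N$ be as in Theorem 1(ii). There are orthonormal functions $u_1,\dots,u_d$, a constant $A$ and a function $S$ on $[0,1]\times\mathbb R^d$ with the following properties.*

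*(a) $S(0,\cdot)=0$, $S(1,\cdot)$ is linear, and $S(t,\cdot)$ is concave for every $t$.*

*(b) $S(\cdot,y)$ is Lipschitz with constant $A(1+|y|)$.*

*(c) With $y_i=\int u_i\,\mathrm dY$, the risk of the estimator $S'=\partial S(\cdot,y)/\partial t$ satisfies the bound (3) for all $\beta\in[1,r]$ and $f\in\mathcal F_\beta$.*

**Proof of Theorem 1.** (i) Write $\hat f=g^*$ and $\delta^2=\sup_{\mathcal F_\beta}R(\hat f,f)$, which we may assume finite. Let $\varphi_m(t)=\sqrt2\cos(\pi mt)$ and $Z_m=\int\varphi_m\,\mathrm dW$ for $m\ge1$. Differentiating the likelihood ratio gives

$$\lambda_m:=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}E_{f_0+s\varphi_m}\int\varphi_m\hat f=\sqrt n\,E_{f_0}\Big\{Z_m\int\varphi_m(\hat f-f_0)\Big\}.$$

By the inequalities of Cauchy–Schwarz and Bessel, $\sum_m\lambda_m^2\le nR(\hat f,f_0)\le N$. Hence $\lambda_m\le\frac12$ for some $m\le5N$. Fix this $m$. Since $f_0$ is an interior point and $\beta\ge1$, we have $f_s=f_0+s\varphi_m\in\mathcal F_\beta$ for $|s|\le s_0=c_1m^{-\beta}$, where $c_1=c_1(\beta,L,f_0)>0$.

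The functions $v_\pm(t)=t\pm\varphi_m(t)/(5m)$ are increasing and satisfy $\|v_\pm\|\le1$. For fixed $W$, the smoother is affine in $s$. So by (5) the functions

$$\psi_\pm(s)=E_{f_s}\int v_\pm(\hat f-f_s)$$

are convex. They are bounded in absolute value by $\delta$ on $[-s_0,s_0]$, which implies $|\psi_\pm'(0)|\le2\delta/s_0$. On the other hand,

$$\psi_-'(0)-\psi_+'(0)=\frac{2(1-\lambda_m)}{5m}\ge\frac1{5m}.$$

Thus $\delta\ge s_0/(20m)$, and (2) follows.

(For comparison, if $\hat f=g$ is itself linear, then $E_{f_s}\int\varphi_m(\hat f-f_s)$ is affine in $s$ with slope $\lambda_m-1$. This gives the larger bound $\delta^2\ge cN^{-2\beta}$.)

(ii) Take $S$ from Lemma 2 and let $h=(S')^*$. By (1), $h$ satisfies condition (a) of Lemma 1. Moreover $|h|\le A(1+|y|)$, and $\|h-f\|\le\|S'-f\|$ for $f\in\mathcal K$. Let $g_q$ be given by Lemma 1, so that also $|g_q^*|\le A(1+|y|)$. For $\|f\|\le L$, the densities of $y$ are bounded by a single function with Gaussian tails. Dominated convergence therefore yields a $q$ with

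$$\sup_{\|f\|\le L}E_f\|g_q^*-h\|^2\le1/n.$$

Then $g=g_q(\cdot,y)$ is a linear smoother satisfying (3).

(iii) Condition (4) is equivalent to

$$\frac{2\alpha+2}{2\beta+1}\ge\frac{2\alpha}{2\alpha+1}.$$

If $g_n^*$ is rate optimal on $\mathcal F_\beta$, the hypothesis of (2) holds at $f_0(t)=t+\frac12$ with $N=Cn^{1/(2\beta+1)}$. Applying (2) on $\mathcal F_\alpha$ shows that (4) is necessary. Conversely, $s+1+1/(2s)$ increases on $[1,\infty)$, so (4) implies the displayed inequality with any $s\in[\alpha,\beta]$ in place of $\alpha$. Now use (3) with $N=n^{1/(2\beta+1)}$ and $r\ge\beta$. □

## 3. Application: Smooth monotone density

Let $X_1,\dots,X_n$ be i.i.d. with a nondecreasing density $f$ on $[0,1]$; decreasing densities are handled by reflection. A *kernel* is now any measurable function $k$ with $k(\cdot,x)\in L^2[0,1]$ and $\int k(t,x)\,\mathrm dt=1$ for every $x$. It need not be of convolution type. Put

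$$g(t)=\frac1n\sum_{i=1}^nk(t,X_i).$$

The MSLE maximizes $\int g\log f-\int f$ over nonnegative $f\in\mathcal K$. For continuous $g\ge0$ it equals $g^*$; see Groeneboom and Jongbloed (2010), Example 1.

The same holds for signed $g$ if $g^*$ is bounded away from zero and infinity and we maximize over such functions. Indeed, $\int(g-g^*)\log f=-\int(G-G^*)\,\mathrm d\log f\le0$, with equality at $f=g^*$, and $g^*\log f-f$ is pointwise maximal at $f=g^*$.

Let $\mathcal D_\beta$ be the set of probability densities in $\mathcal F_\beta$. The barrier $n^{-4/5}$ is classical for the linear estimator $g$ with a nonnegative convolution kernel; see, e.g., Terrell and Scott (1980). The next theorem shows that it survives isotonization, for every nonnegative kernel, and that the derivative gained in Theorem 1 is lost.

**Theorem 2.** *Let $\beta\ge1$ and $\bar\beta=\min(\beta,2)$. Let $f_0\in\mathcal D_\beta$ be an interior point of $\mathcal F_\beta$ with $f_0(0)>0$. There are $c>0$ and $n_0$, depending only on $\beta,L,f_0$, such that for $n\ge n_0$, $N\ge1$ and every kernel $k\ge0$,*

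$$\sup_{f\in\mathcal D_\beta}R(g^*,f)\ge cn^{-2\bar\beta/(2\bar\beta+1)}\tag{6}$$

*and*

$$R(g^*,f_0)\le\frac Nn\quad\Longrightarrow\quad\sup_{f\in\mathcal D_\beta}R(g^*,f)\ge cN^{-2\bar\beta}.\tag{7}$$

Applying (7) on $\mathcal D_\alpha$ with $N=Cn^{1/(2\beta+1)}$ shows that no nonnegative kernel is rate optimal for two exponents $1\le\alpha<\beta$.

Both bounds are attained by the Bernstein–Durrmeyer kernel (Derriennic, 1981),

$$k(t,x)=(q+1)\sum_{i=0}^qb_{q,i}(t)b_{q,i}(x),\qquad b_{q,i}(t)=\binom qi t^i(1-t)^{q-i},\qquad q=\lceil N^2\rceil.$$

Here $k(t,\cdot)$ is a density whose first two moments about $t$ are $O(1/q)$, and $\iint k^2\le(q+1)\int\max_ib_{q,i}=O(\sqrt q)$. So the risk is $O(N/n+N^{-2\bar\beta})$ on $\mathcal D_\beta$, and $O(N/n+N^{-4})$ at $f_0(t)=t+\frac12$. Up to constants, this matches (6), and it matches (7) for $n^{1/5}\le N\le n^{1/(2\bar\beta+1)}$.

For the proof of Theorem 2, write $Q\varphi(x)=\int\varphi(t)k(t,x)\,\mathrm dt$. The following lemma, proved in the Appendix, says that an accurate MSLE with a nonnegative kernel responds to changes in $f$ almost as $g$ does.

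**Lemma 3.** *Let $k\ge0$ and let $f$ be a Lipschitz density with $c_0\le f\le L$ and $f'\ge c_0>0$ a.e. Let $\epsilon\ge R(g^*,f)^{1/2}+n^{-1/2}$. For $\varphi\in C^1[0,1]$ and bounded $u$ with $\int u=0$,*

$$\Big|\int f\,(Q\varphi-\varphi)\Big|\le C\epsilon\|\varphi'\|_\infty,\tag{8}$$

$$\Big|\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}E_{f+su}\int\varphi g^*-\int u\,Q\varphi\Big|\le C\epsilon\|u\|_\infty\|\varphi'\|_\infty,\tag{9}$$

*where $C$ depends only on $c_0$ and $L$.*

**Proof of Theorem 2.** Let $\delta^2=\sup_{\mathcal D_\beta}R(g^*,f)$, assumed finite, and $\epsilon=\delta+n^{-1/2}$. We first show that

$$R(g^*,f_0)\le N/n\quad\Longrightarrow\quad\epsilon\ge cN^{-\bar\beta}.\tag{10}$$

For $|s|\le s_0=c_1m^{-\beta}$ with $c_1$ small, the functions $f_s=f_0+s\varphi_m$ belong to $\mathcal D_\beta$ and satisfy the conditions of Lemma 3 with a common $c_0$. Put

$$\lambda_m(s)=\frac{\mathrm d}{\mathrm ds}E_{f_s}\int\varphi_mg^*,\qquad\kappa_m=\int\varphi_m\,Q\varphi_m.$$

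The inequalities of Cramér–Rao and Bessel give $\sum_m\lambda_m(0)^2\le N/f_0(0)$. Fix $m\le CN$ with $\lambda_m(0)\le\frac14$. By (9), $|\lambda_m(s)-\kappa_m|\le C_1m\epsilon$ for $|s|\le s_0$.

If $C_1m\epsilon>\frac14$, then (10) holds because $\bar\beta\ge1$. Otherwise $\kappa_m\le\frac12$ and $\lambda_m(s)\le\frac34$. The bias $E_{f_s}\int\varphi_m(g^*-f_s)$ then decreases by at least $s_0/4$ on $[0,s_0]$, so $\delta\ge s_0/8\ge cN^{-\beta}$.

To see that also $\epsilon\ge cN^{-2}$ in this case, we use the moment argument of Korovkin (1960). Let $X$ be uniform, and let $T$ have density $k(\cdot,X)$ given $X$. Apply (8) to the three densities $f_0$, $(f_0+1)/2$ and $(f_0+2t)/2$, all in $\mathcal D_\beta$. Taking linear combinations,

$$|E\{\varphi(T)-\varphi(X)\}|+|E\{X(\varphi(T)-\varphi(X))\}|\le C\epsilon\|\varphi'\|_\infty.$$

In particular $E(T-X)^2=E(T^2-X^2)-2E\{X(T-X)\}\le C\epsilon$. Hence

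$$1\le2(1-\kappa_m)=E\{\varphi_m(T)-\varphi_m(X)\}^2+E\{\varphi_m^2(X)-\varphi_m^2(T)\}\le Cm^2\epsilon,$$

which completes the proof of (10).

The hypothesis of (10) always holds with $N=n\epsilon^2$. This gives $\epsilon\ge cn^{-\bar\beta/(2\bar\beta+1)}\ge cn^{-2/5}$. Therefore $\delta\ge\epsilon/2$ for large $n$, and (6) and (7) follow. □

Nonnegativity cannot be dropped from Theorem 2. Without it, even the analogue of (2) fails. The reason is that the empirical distribution of $n$ distinct points is not a convex combination of other such distributions, so concavity in the data is no longer a restriction. Let $\mathcal D$ be the set of nondecreasing densities bounded by $L$.

**Theorem 3.** *Let $n\ge1$, $\eta>0$, and let $\tilde f$ be any estimator based on $X_1,\dots,X_n$. There is a signed kernel $k$, infinitely differentiable in $t$, for which $g^*$ lies in $\mathcal D$, is bounded away from zero, and satisfies*

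$$R(g^*,f)\le R(\tilde f,f)+\eta\qquad\text{for all }f\in\mathcal D.$$

**Proof.** Projecting on the closed convex set $\mathcal D$ and averaging over permutations of the sample do not increase the risk. Mixing with the uniform density with a small weight changes it arbitrarily little. We may thus assume that $\tilde f$ is symmetric, lies in $\mathcal D$ and satisfies $\tilde f\ge a>0$. It suffices to make $\sup_{f\in\mathcal D}E_f\|g^*-\tilde f\|^2$ arbitrarily small.

Divide $[0,1]$ into $M=2^j$ equal bins. Let $\tilde f_M$ be the conditional expectation of $\tilde f$ under uniform sampling, given the bins of the observations. As $M\to\infty$, $E_f\|\tilde f_M-\tilde f\|^2\to0$ uniformly on $\mathcal D$, by martingale convergence and because the joint densities are bounded by $L^n$. With probability at least $1-n^2L/M$, the observations occupy a set $A$ of $n$ distinct bins. Denote the corresponding value of $\tilde f_M$ by $f_A$, and its primitive by $F_A$.

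With $\chi(t)=\min(t,1-t)$, define

$$S(t,y)=\min_{|A|=n}\Big\{F_A(t)+nL\chi(t)\sum_{i\notin A}y_i\Big\},\qquad y\in\mathbb R^M.$$

By (1), $h=(S')^*$ satisfies condition (a) of Lemma 1. Now let $y$ be the vector of relative bin frequencies. Then $S(t,y)\ge\max\{at,1-L(1-t)\}$, with equality at $0$ and $1$, so $a\le h\le L$. If the sample occupies the $n$ distinct bins in $A$, every $A'\ne A$ has $\sum_{i\notin A'}y_i\ge1/n$. Since $|F_A-F_{A'}|\le L\chi$, it follows that $S=F_A$ and $h=f_A$.

Fix $M$ large. Only finitely many frequency vectors occur, so Lemma 1 gives a function $g_q(t,y)=c_0(t)+\sum_ic_i(t)y_i$ for which $\|g_q^*-h\|$ is small on all of them, with $\int g_q=1$ and $a\le g_q^*\le L$. Take $k(t,x)=c_0(t)+c_i(t)$ for $x$ in the $i$th bin. □

## Appendix

**Proof of Lemma 1.** By (1), the primitives of the $g_q^*$ have the properties in (a), and these pass to the limit. So (b) implies (a).

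Assume (a) and fix an integer $q$. For $0\le i\le q$ and $z\in\mathbb R^d$, choose an affine function $A_{i,z}\ge H(i/q,\cdot)$ with equality at $z$. Necessarily $A_{0,z}=0$ and $A_{q,z}=H(1,\cdot)$. Define

$$G_z(t,y)=\sum_{i=0}^qb_{q,i}(t)A_{i,z}(y).$$

Since $H(\cdot,y)$ is convex, Jensen's inequality gives $G_z\ge H$, with equality at $t=0$ and $t=1$.

Finite concave functions are locally Lipschitz. Hence there are points $z_1,\dots,z_p$ such that every $y$ with $|y|\le q$ has an index $a$ for which $A_{i,z_a}(y)\le H(i/q,y)+1/q$ for all $i$. With $\Lambda=\sup|h(\cdot,y)|$, the formula for the binomial variance then gives

$$G_{z_a}(t,y)\le H(t,y)+\Lambda q^{-1/2}+q^{-1},\qquad t\in[0,1].\tag{11}$$

Choose smooth nonnegative functions $\pi_1,\dots,\pi_p$ of period one, with sum one and $\pi_a(a/p)=1$. Put

$$G(t,y)=\sum_{a=1}^p\pi_a(qt)\,G_{z_a}(t,y),\qquad g_q=\partial G/\partial t.$$

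Then $G\ge H$, so $G^*\ge H$, with equality at both endpoints. This gives the two additional properties in the lemma. In particular $G^*-H$ is $2\Lambda$-Lipschitz in $t$. On a grid of spacing $1/q$ we have $G^*\le G=G_{z_a}$. By (11), for $|y|\le q$,

$$0\le G^*-H\le\Lambda q^{-1/2}+(1+2\Lambda)q^{-1}.$$

Convergence of convex functions implies convergence of their derivatives almost everywhere. Bounded convergence now gives (b). □

**Proof of Lemma 2.** We compare estimators at successive resolutions, as in the method of Lepski (1990). To preserve concavity, the comparison is made by taking a minimum of penalized primitives. The penalties must vanish at both endpoints, and for that reason we use partitions that are finer there, as is customary in polynomial approximation. The constants $c,C$ depend only on $r$.

*The partitions.* For $j\ge1$, let $\mathcal P_j$ be the partition of $[0,1]$ into $2^j$ cells by the points $2i^24^{-j}$, $0\le i\le2^{j-1}$, and their reflections about $\frac12$. Let $\ell_j(t)$ be the length of the cell containing $t$, and $\rho_j(t)$ the distance from $t$ to the nearest partition point. With $\chi(t)=\min(t,1-t)$, put

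$$\sigma_j=(n\ell_j)^{-1/2},\qquad\omega_j=(2^j\ell_j)^{3/2},\qquad w_j=(\chi+4^{-j})^{3/4},\qquad\theta_j=(n2^j)^{-1/2}\chi/w_j.$$

On the cell numbered $i\ge0$ from the nearer endpoint, $4^j\ell_j=2(2i+1)$ and $2i^2\le4^j\chi\le2(i+1)^2$. This gives $\rho_j\ell_j\le9\cdot4^{-j}\chi$ and

$$w_j\le\omega_j\le8w_j,\qquad2^{-3j/2}\le\omega_j\le3,\qquad\rho_j\sigma_j\le9\theta_j.\tag{12}$$

For levels $i\le j$ we have $2^j\ell_j\le2\cdot2^i\ell_i$, and each cell of $\mathcal P_i$ contains $2^{j-i}$ cells of $\mathcal P_j$. Thus

$$\omega_j\le3\omega_i,\qquad\sigma_i\le2^{(1+i-j)/2}\sigma_j,\qquad\int_I\sigma_j^2=\frac{2^{j-i}}n\quad(I\in\mathcal P_i).\tag{13}$$

Finally $|\theta_j'|\le(n2^j)^{-1/2}/w_j$, so that

$$|\theta_j'|\le4\sigma_j,\qquad\|\theta_j'\|\le2n^{-1/2}.\tag{14}$$

*The construction.* Let $j_0$ be the smallest positive integer with $2^{j_0}\ge N$. Choose $J>j_0$ with $2^rL\sqrt n\,2^{-3J/2}\le1$. Let $V_j$ be the space of piecewise polynomials of degree less than $r$ on $\mathcal P_j$, and let $u_1,\dots,u_d$ be an orthonormal basis of $V_J$. For $j\le J$, let $\tilde f_j$ be the projection of $\sum_iy_iu_i$ on $V_j$.

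For $j_0\le j<J$, put $d_j=\tilde f_{j+1}-\tilde f_j$ and $D_j(t)=\int_0^td_j$. Let $z_j$ be the step function equal to $\sqrt n\|d_j\|_{L^2(I)}$ on $I\in\mathcal P_j$. A polynomial $p$ of degree less than $r$ satisfies $\sup_{I'}|p|\le r|I'|^{-1/2}\|p\|_{L^2(I')}$ on any interval $I'$. Both subcells of $I$ have length at least $|I|/4$, and $\int_Id_j=0$. With (12), this gives

$$|d_j|\le2r\sigma_jz_j,\qquad|D_j|\le18r\theta_jz_j.\tag{15}$$

Put $\kappa=(3+\sqrt{2r})^2$ and

$$\gamma_j=\min\Big\{s\ge0:\sum_{I\in\mathcal P_j}\big(z_j(I)-s\,\omega_j(I)\big)_+^2\le\kappa2^j\Big\},\qquad\Gamma_j=\max_{j\le i<J}\gamma_i.$$

The sum is jointly convex in $(y,s)$, so $\gamma_j$ and $\Gamma_j$ are convex in $y$. They grow at most linearly in $|y|$. With $a_j=j-j_0+1$ and $B=288r$, define

$$\Delta_j=D_j+Ba_j\theta_j(1-w_j\Gamma_j),\qquad S_i(t)=\int_0^t\tilde f_{j_0}+\sum_{j_0\le j<i}\Delta_j(t),\qquad S=\min_{j_0\le i\le J}S_i.$$

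Each $\Delta_j$ is concave in $y$, is Lipschitz in $t$, and vanishes at $t=0$ and $t=1$. Properties (a) and (b) follow.

*Size of the penalties.* Fix $\beta\in[1,r]$ and $f\in\mathcal F_\beta$, and put $\mu_j=2^r[f]_\beta\sqrt n\,2^{-j(\beta+1/2)}$. Let $j_1$ be the smallest $j\ge j_0$ with $\mu_j\le1$. Then $j_1\le J$ and $2^{j_1}\le2N+C([f]_\beta^2n)^{1/(2\beta+1)}$. So it suffices to prove

$$E\|S'-f\|^2\le C\big(2^{j_1}/n+[f]_\beta^2N^{-2\beta-2}\big).\tag{16}$$

By Taylor's formula, the $L^2(I)$ distance from $f$ to $V_j$ is at most $[f]_\beta|I|^{\beta+1/2}\le n^{-1/2}\mu_j\omega_j(I)$ for $I\in\mathcal P_j$. Hence

$$z_j\le\mu_j\omega_j+\zeta_j,\tag{17}$$

where the variables $\zeta_j(I)^2$, $I\in\mathcal P_j$, are independent and chi-squared with $r$ degrees of freedom.

The event $\Omega_j=\{\sum_I\zeta_j(I)^2>2r2^j\}$ has probability at most $\exp(-c2^j)$. Outside $\Omega_j$ we have $\gamma_j\le\mu_j$. If moreover $j\ge j_1$, then $z_j\le3+\zeta_j$, and so $\gamma_j=0$. On $\Omega_j$ we have $\gamma_j\le\mu_j+2^{3j/2}\max_I\zeta_j(I)$ by (12). The Cauchy–Schwarz inequality and summation over the levels give

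$$(E\Gamma_j^2)^{1/2}\le\mu_j+C,\qquad P(\Gamma_j>0)\le C\exp(-c2^j)\ \text{ if }j\ge j_1.\tag{18}$$

*The risk.* Let $\nu=\nu(t)$ be the smallest index with $S_\nu(t)=S(t)$. For almost every $t$ we have $S'(t)=S_\nu'(t)$, and therefore

$$\begin{aligned}S'-f={}&(\tilde f_{j_1}-f)+B\sum_{j_0\le j<\min(\nu,j_1)}a_j\theta_j'-B\chi'\sum_{j_0\le j<\nu}a_j(n2^j)^{-1/2}\Gamma_j\\&-\sum_{\nu\le j<j_1}d_j+\sum_{j_1\le j<\nu}(d_j+Ba_j\theta_j').\end{aligned}$$

Call these five terms $T_1,\dots,T_5$. The bias-variance decomposition gives $E\|T_1\|^2\le(r+9)2^{j_1}/n$. By (14), $\|T_2\|^2\le Cj_1^4/n\le C2^{j_1}/n$. By (18),

$$(E\|T_3\|^2)^{1/2}\le C\sum_{j\ge j_0}a_j\big([f]_\beta2^{-j(\beta+1)}+(n2^j)^{-1/2}\big)\le C\big([f]_\beta N^{-\beta-1}+n^{-1/2}\big).$$

For $T_4$, put $e_j=(z_j-\gamma_j\omega_j)_+$, so that $\sum_Ie_j(I)^2\le\kappa2^j$. If $\nu(t)=i<j_1$, then $\Delta_i(t)\ge0$. By (15) and (12), at this $t$,

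$$16a_i(w_i\Gamma_i-1)\le z_i\le e_i+8w_i\Gamma_i,$$

whence $\omega_i\Gamma_i\le8w_i\Gamma_i\le16+e_i/a_i$. For $j\ge i$, (13) now gives

$$z_j\le e_j+3\omega_i\Gamma_i\le e_j+48+3e_i/a_i.$$

Using (15), the last part of (13) and $\sum_ia_i^{-2}<2$, we obtain

$$\int1_{\{\nu\le j\}}d_j^2\le C\int\sigma_j^2\Big(1+e_j^2+\sum_{i=j_0}^j\frac{e_i^2}{a_i^2}\Big)\le\frac{C2^j}n,\qquad j_0\le j<j_1.$$

The triangle inequality yields $\|T_4\|^2\le C2^{j_1}/n$.

For $T_5$, suppose $\nu(t)=i+1$ with $i\ge j_1$. Then $\Delta_i(t)\le0$. So either $\Gamma_i>0$, or $z_i(t)\ge16a_i$ by (15). In the latter case $\zeta_i(t)\ge13a_i$ by (17). Since $a_i\le i$, (18) gives

$$P(\nu(t)=i+1)\le C\exp(-ca_i^2).$$

On this event, (14) and (15) give $|T_5(t)|\le C\sum_{j=j_1}^i\sigma_j(t)(z_j(t)+a_j)$. By (13) and (17), the fourth moment of this sum is at most $Ca_i^4\sigma_i(t)^4$. Applying the Cauchy–Schwarz inequality and integrating over $t$,

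$$E\|T_5\|^2\le C\sum_{i\ge j_0}a_i^2\exp(-ca_i^2)\frac{2^i}n\le\frac{C2^{j_0}}n.$$

This proves (16). □

**Proof of Lemma 3.** Let $[\sigma(t),\tau(t)]$ be the closure of the component of $\{G^*<G\}$ containing $t$, with $\sigma(t)=\tau(t)=t$ if $G^*(t)=G(t)$. On each component $I$ the function $g^*$ is constant, so $\int_I|g^*-f|\ge c_0|I|^2/4$. Hence

$$\int_0^1\{G(\tau(t))-G(\sigma(t))\}\,\mathrm dt=\sum_I|I|\int_Ig^*\le L\sum_I|I|^2+\|g^*-f\|_1\le C\|g^*-f\|_1.\tag{19}$$

Since $G$ is nondecreasing, $0\le G-G^*\le G(\tau)-G(\sigma)$. With $F$ the distribution function of $f$, it follows that $E\|G-F\|_1\le C\epsilon$. As $\int f(Q\varphi-\varphi)=-E\int\varphi'(G-F)$, this proves (8).

For (9) we leave out one observation. Put $K(t)=\int_0^tk(s,X_n)\,\mathrm ds$ and $G_-=G-K/n$, and define $g_-,\sigma_-,\tau_-$ accordingly. Let $\tilde K=n(G^*-G_-^*)$. Use the chord over $[\sigma(t),\tau(t)]$ in formula (1) for $G_-^*$, and the chord over $[\sigma_-(t),\tau_-(t)]$ in the formula for $G^*$. Since $K$ is nondecreasing, this gives

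$$K(\sigma(t))\le\tilde K(t)\le K(\tau_-(t)).$$

Write $\bar G=EG$. The function $\sigma$ is symmetric in the sample, and $\tau_-$ is independent of $X_n$. Therefore

$$\begin{aligned}E|\tilde K(t)-K(t)|&\le E\{G(t)-G(\sigma(t))\}+E\{\bar G(\tau_-(t))-\bar G(t)\}\\&\le E\{G(t)-G(\sigma(t))\}+E\{G_-(\tau_-(t))-G_-(t)\}+2E\|G_--\bar G\|_\infty.\end{aligned}$$

Draw $T_i$ from $k(\cdot,X_i)$, independently given the sample. The $T_i$ are i.i.d. with distribution function $\bar G$, and $G$ is the conditional expectation of their empirical distribution function. By the inequalities of Jensen and Dvoretzky–Kiefer–Wolfowitz, $E\|G_--\bar G\|_\infty\le Cn^{-1/2}$.

Isotonic regression preserves pointwise order and integrals, so $\|g^*-g_-^*\|_1=1/n$. Applying (19) to both $g$ and $g_-$, we conclude that

$$E\|\tilde K-K\|_1\le C\epsilon.\tag{20}$$

Finally, by symmetry and because $E\{u(X_n)/f(X_n)\}=0$,

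$$\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}E_{f+su}\int\varphi g^*=nE\Big\{\frac{u(X_n)}{f(X_n)}\int\varphi(g^*-g_-^*)\Big\}=E\Big\{\frac{u(X_n)}{f(X_n)}\Big(\varphi(1)-\int\varphi'\tilde K\Big)\Big\}.$$

With $K$ in place of $\tilde K$, the right side equals $\int u\,Q\varphi$. So (9) follows from (20). □
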